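# Classifier Consistency of Surrogate Set Classification via Lines in the Class Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, a binary classifier can be trained from $m\ge2$ *unlabeled* (U) sets whose class priors are known. Lu et al. (2021) do this by *surrogate set classification* (SSC), and their main theorem says that the optimal SSC classifier equals the optimal supervised classifier. In this paper, we give a short, self-contained proof. The idea is to view the density ratio between a U set and the test data as a function of the *class prior* of that set. This function is a line. Two different priors determine it up to scale, its value at the test prior fixes the scale, and its value at prior one gives the classifier. Supervised learning is the case of two pure sets, so one argument identifies both optima. We also prove the accompanying *estimation error bound* without vector contraction, which removes its explicit factor $m$.

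## 1. Introduction

Labeling individual examples is often costly or forbidden, while the fraction of positives in a population may be public. This motivates *U$^m$ classification*, in which the learner receives $m$ sets of U data and their class priors, and must output a binary classifier.

Menon et al. (2015) and Lu et al. (2019) treated two U sets, and Scott & Zhang (2020) handled more sets by pairing them. Lu et al. (2021) avoided pairing with the U$^m$-SSC method. It passes the output of a binary classifier through a fixed transition layer and trains the result to predict which set each example came from. Their main result (Theorem 4) is that this method is *classifier-consistent*. Their Theorem 6 adds an estimation error bound.

Their consistency proof has four parts. It derives the surrogate posterior, proves that the transition layer is injective, minimizes each loss with Lagrange multipliers, and appeals to a similar minimization for the supervised problem. The error bound uses three more lemmas and a vector contraction inequality.

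How much of this is needed? We show that little remains once the class prior is treated as the variable. The contributions are the following.

- We prove classifier consistency with no derivative, matrix, or sign analysis, and with no separate argument for the supervised problem. The proof covers every strictly proper loss, every $m\ge2$, pure U sets, and test priors outside the range of the training priors.
- We prove a stronger estimation error bound with one scalar contraction and one concentration step. The complexity term is smaller than the original by a factor of at least $2\sqrt2\,m$.

No result of Lu et al. (2021) is assumed.

## 2. Problem Setup and Related Work

This section fixes the notation and describes the earlier proofs.

### 2.1 Learning from Labeled Data

Let $(x,y)\in\mathcal X\times\{+1,-1\}$ follow a distribution $\mathcal D$ with marginal density $p$, class prior $\pi\in(0,1)$, and class posterior $\eta(x)=\Pr(y=+1\mid x)$. By Bayes' rule, the class-conditional densities are

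$$
p_{\rm p}=\frac{\eta}{\pi}\,p,\qquad p_{\rm n}=\frac{1-\eta}{1-\pi}\,p. \tag{1}
$$

A *classifier* is a measurable function $f:\mathcal X\to[0,1]$, such as a network with a sigmoid output. "Almost everywhere" (a.e.) refers to $p$.

Let $\Delta_k$ be the set of probability vectors of length $k\ge2$. A *loss* is a measurable map $\ell:\Delta_k\times\{1,\dots,k\}\to[0,\infty]$, and we set $0\cdot\infty=0$. The losses in the theorem of Lu et al. (2021) are the cross-entropy and the squared error,

$$
\ell_{\rm ce}(\boldsymbol q,j)=-\ln q_j,\qquad \ell_{\rm sq}(\boldsymbol q,j)=\|\boldsymbol q-\boldsymbol e_j\|_2^2,
$$

where $\boldsymbol e_j$ is the $j$-th unit vector. Identify the labels $+1,-1$ with $1,2$. For a two-class loss $\ell_{\rm b}$, the supervised risk is

$$
R(f)=\mathbb E_{\mathcal D}\big[\ell_{\rm b}\big((f(x),1-f(x)),\,y\big)\big].
$$

### 2.2 Learning from Several U Sets

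The $j$-th U set, $j=1,\dots,m$, is drawn from

$$
p_{\rm tr}^j=\pi_j\,p_{\rm p}+(1-\pi_j)\,p_{\rm n}, \tag{2}
$$

where the priors $\pi_j\in[0,1]$ are known and **not all equal**. The sets have weights $\rho_j>0$ that sum to one. It follows that the pooled prior $\bar\pi=\sum_j\rho_j\pi_j$ lies in $(0,1)$. The aim is to minimize $R$ without observing $y$.

### 2.3 Related Work

**Two-set arguments.** For $m=2$, Menon et al. (2015) related the clean and corrupted posteriors by a linear-fractional map. Metodiev et al. (2017) showed by differentiation that the likelihood ratio of two mixtures is monotone in that of the two classes. This identifies the optimal classifier up to a monotone transformation. Bonnet-Guerrini et al. (2026) extended that principle to several classes with unknown priors.

**Forward correction arguments.** The principle that a strictly proper loss composed with an invertible map identifies the clean posterior underlies the forward correction of Patrini et al. (2017). We rely on the same principle. Zhang et al. (2022) proved excess risk bounds for forward correction and applied them to label proportions. Their reduction uses square transition matrices and requires the test prior to lie inside the convex hull of the training priors.

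**Transition function arguments.** Lu et al. (2022) and Wei et al. (2024) extended SSC to several classes. The former contains the shortest earlier argument we know for general $m$, and its recovery theorem is stated for the cross-entropy. It first establishes a matrix formula for the surrogate posterior. It then infers injectivity from the full column rank of the prior matrix, leaving the normalization of the posterior implicit.

Our step "two points determine a line" is the two-class form of that rank condition, so the gain over that proof is one of economy rather than a new principle. A single scalar function describes both the data and the transition layer, one evaluation settles the normalization, and the supervised problem becomes a special case. Table 1 compares our proofs with the original ones.

**Table 1.** What each step uses.

| Step | Lu et al. (2021) | This paper |
|---|---|---|
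| Surrogate posterior | Separate theorem | Substitution of (1) into (2) |
| Injectivity | Sign cases and cross-multiplication | Two values of a line |
| Optimal prediction | Lagrange multipliers | Sums of squares |
| Supervised optimum | A second, similar argument | Special case of the first |
| Complexity term | Vector contraction, then $m$ scalar contractions | One scalar contraction |

## 3. Classifier Consistency via Lines in the Class Prior

We now recall the SSC method, rewrite it in terms of lines, and state the results. The proofs are collected in Appendix A.

### 3.1 The Surrogate Task

Regard the index $\bar y$ of a U set as a label, and let $\bar{\mathcal D}$ be the distribution of $(x,\bar y)$ with density $\rho_j\,p^j_{\rm tr}(x)$ at $(x,j)$. For a measurable $\boldsymbol g:\mathcal X\to\Delta_m$ and an $m$-class loss $\ell$, put

$$
R_{\rm surr}(\boldsymbol g)=\mathbb E_{\bar{\mathcal D}}[\ell(\boldsymbol g(x),\bar y)].
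$$

U$^m$-SSC uses models of the form $\boldsymbol g=\boldsymbol T\circ f$, with the transition layer

$$
T_j(t)=\frac{a_jt+b_j}{ct+d},\qquad a_j=\rho_j(\pi_j-\pi),\qquad b_j=\rho_j\pi(1-\pi_j), \tag{3}
$$

where $c=\sum_ja_j$ and $d=\sum_jb_j$. We take (3) only as the definition of the method, and write $R_{\rm surr}(f)$ for $R_{\rm surr}(\boldsymbol T\circ f)$.

### 3.2 Bridge the U Sets by a Line

For $t\in[0,1]$, define an affine function of the prior $\theta$:

$$
L_t(\theta)=\theta\,\frac{t}{\pi}+(1-\theta)\,\frac{1-t}{1-\pi},
\qquad\text{so that}\qquad L_t(\pi)=1,\quad L_t(1)=\frac t\pi. \tag{4}
$$

This is the normalizer in the classical prior-shift formula (Saerens et al., 2002). Substituting (1) into (2) gives the first identity below. The second is (3), because $a_jt+b_j=\pi(1-\pi)\rho_jL_t(\pi_j)$ and $L_t$ is affine:

$$
p^j_{\rm tr}(x)=L_{\eta(x)}(\pi_j)\,p(x),\qquad T_j(t)=\frac{\rho_jL_t(\pi_j)}{L_t(\bar\pi)}. \tag{5}
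$$

Since $0<\bar\pi<1$, we have $L_t(\bar\pi)>0$ and $\boldsymbol T(t)\in\Delta_m$ for all $t\in[0,1]$.

### 3.3 Classifier Consistency

A loss is *strictly proper* if

$$
\sum_jr_j\,\ell(\boldsymbol r,j)<\sum_jr_j\,\ell(\boldsymbol q,j)\qquad\text{for all distinct }\boldsymbol r,\boldsymbol q\in\Delta_k .
$$

Taking $\boldsymbol r$ uniform shows that such a loss is finite at the uniform prediction. The next fact is classical (see Gneiting & Raftery, 2007), and we include its proof for completeness.

**Lemma 1.** *The losses $\ell_{\rm ce}$ and $\ell_{\rm sq}$ are strictly proper.*

**Theorem 2 (Classifier consistency).** *Let $\ell$ and $\ell_{\rm b}$ be strictly proper. For every classifier $f$, the following are equivalent:*

1. *$\boldsymbol T\circ f$ minimizes $R_{\rm surr}$ over all measurable $\boldsymbol g:\mathcal X\to\Delta_m$;*
2. *$f=\eta$ a.e.;*
3. *$f$ minimizes $R$ over all classifiers.*

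This contains Theorem 4 of Lu et al. (2021). They use the losses of Lemma 1 and assume that the model contains a minimizer $\boldsymbol g^\star=\boldsymbol T\circ f^\star_{\rm surr}$ of $R_{\rm surr}$. Then $f^\star_{\rm surr}$ satisfies statement 1, and any supervised minimizer $f^\star$ satisfies statement 3. Hence

$$
f^\star_{\rm surr}=\eta=f^\star\quad\text{a.e.}
$$

The qualifier "a.e." is implicit in the original statement, since neither risk depends on values on a null set.

### 3.4 Finite-sample Analysis

Let $(x_i,\bar y_i)_{i=1}^n$ be i.i.d. from $\bar{\mathcal D}$, and put

$$
\widehat R_{\rm surr}(f)=\frac1n\sum_{i=1}^n\ell(\boldsymbol T(f(x_i)),\bar y_i).
$$

Let $\mathcal F$ be a class of classifiers. Its members take values in $[0,1]$, as the original proof also requires through its Lemma 5. Let $\hat f$ and $f^\circ$ minimize $\widehat R_{\rm surr}$ and $R_{\rm surr}$ over $\mathcal F$, respectively. As usual, we assume that these minimizers exist and that the suprema below are measurable. With independent uniform signs $\sigma_i$, define

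$$
\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),\qquad
\alpha=\min\{\pi(1-\bar\pi),\ \bar\pi(1-\pi)\}.
$$

**Theorem 3 (Estimation error).** *Suppose that, on the set of outputs $\{\boldsymbol T(f(x)):f\in\mathcal F,\ x\in\mathcal X\}$, each $\ell(\cdot,j)$ is at most $M_\ell$ and is $\mathcal L_\ell$-Lipschitz in the Euclidean norm. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{\rm surr}(\hat f)-R_{\rm surr}(f^\circ)\le\frac{4\mathcal L_\ell}{\alpha}\,\mathfrak R_n(\mathcal F)+2M_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

Theorem 6 of Lu et al. (2021) has the same $\alpha$, with $8\sqrt2\,m\mathcal L_\ell/\alpha^2$ in place of $4\mathcal L_\ell/\alpha$ and $\ln(2/\delta)$ in place of $\ln(1/\delta)$. It follows from Theorem 3 because $\alpha\le1$ and $\mathfrak R_n(\mathcal F)\ge0$. In both bounds, $\mathcal L_\ell$ and $M_\ell$ may themselves depend on $m$.

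The line argument also has a quantitative form, which is not needed for the two theorems. It is an analogue for SSC of the excess risk bound of Zhang et al. (2022). Let $\boldsymbol v$ be the nonzero vector with entries $v_j=\rho_j(\pi_j-\bar\pi)$.

**Proposition 4 (Convergence of the classifier).** *For a classifier $f$, put $\mathcal E(f)=R_{\rm surr}(f)-R_{\rm surr}(\eta)$. Then*

$$
\mathbb E_p|f-\eta|\le\frac{\sqrt{2\mathcal E(f)}}{\|\boldsymbol v\|_1}\ \text{ for }\ell=\ell_{\rm ce},
\qquad
\mathbb E_p|f-\eta|\le\frac{\sqrt{\mathcal E(f)}}{\|\boldsymbol v\|_2}\ \text{ for }\ell=\ell_{\rm sq}.
$$

For these losses, suppose that the assumptions of Theorem 3 hold, that $\eta\in\mathcal F$, and that $\mathfrak R_n(\mathcal F)\to0$. Then $\mathbb E_p|\hat f-f^\star|\to0$ in probability, so the learned classifier itself approaches the supervised optimum.

## 4. Conclusions

We revisited the guarantees for learning from several U sets by surrogate set classification. At each input, the densities of the U sets lie on one line indexed by the class prior, and this line takes a known value at the test prior. That observation identifies the surrogate and supervised optima together. Since the model has a scalar output, scalar contraction suffices for the estimation error bound and improves it.

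# Supplementary Material

## A. Proofs

Sections A.1 and A.2, together with (4) and (5), form the whole proof of the main theorem. They use no cited result.

### A.1 Proof of Lemma 1

For the squared error,

$$
\sum_jr_j\|\boldsymbol q-\boldsymbol e_j\|_2^2=\|\boldsymbol q-\boldsymbol r\|_2^2+1-\|\boldsymbol r\|_2^2,
$$

which is smallest exactly at $\boldsymbol q=\boldsymbol r$. For the cross-entropy, the inequality $-\ln u\ge2-2\sqrt u$ for $u\ge0$ bounds the excess loss of $\boldsymbol q$ over $\boldsymbol r$:

$$
-\sum_{j:\,r_j>0}r_j\ln\frac{q_j}{r_j}\ \ge\ 2-2\sum_j\sqrt{r_jq_j}\ =\ \sum_j\big(\sqrt{r_j}-\sqrt{q_j}\big)^2 .
$$

This is positive when $\boldsymbol q\ne\boldsymbol r$. ∎

### A.2 Proof of Theorem 2

By (5),

$$
R_{\rm surr}(\boldsymbol g)=\mathbb E_{x\sim p}\Big[L_{\eta(x)}(\bar\pi)\sum_jT_j(\eta(x))\,\ell(\boldsymbol g(x),j)\Big]. \tag{6}
$$

The weight $L_{\eta(x)}(\bar\pi)$ is positive, and the uniform prediction has finite risk. By strict properness, the minimizers are therefore exactly the $\boldsymbol g$ that equal $\boldsymbol T\circ\eta$ a.e.

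Suppose that $\boldsymbol T(s)=\boldsymbol T(t)$. By (5), for some constant $\kappa$ the lines $L_s$ and $\kappa L_t$ agree at every $\pi_j$. Two of these priors differ, so the lines coincide. By (4), evaluating at $\theta=\pi$ gives $\kappa=1$, and evaluating at $\theta=1$ then gives $s=t$. Thus statements 1 and 2 are equivalent.

Now apply this equivalence to the loss $\ell_{\rm b}$ and two pure sets, with priors $(1,0)$ and weights $(\pi,1-\pi)$. Here $\bar{\mathcal D}=\mathcal D$ and $\boldsymbol T(t)=(t,1-t)$, so statement 1 is statement 3. ∎

### A.3 Proof of Theorem 3

We use three textbook facts, all of which the original proof also uses. Let $z,z_1,\dots,z_n$ be i.i.d.

- **Bounded differences** (McDiarmid, 1989). If changing one $z_i$ changes $\Phi(z_1,\dots,z_n)$ by at most $B$, then $\Phi\le\mathbb E\Phi+B\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.
- **Symmetrization** (Shalev-Shwartz & Ben-David, 2014, Lemma 26.2). For a uniformly bounded class $\mathcal H$,
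$$
\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb Eh(z)-\frac1n\sum_ih(z_i)\Big)\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i).
$$
- **Scalar contraction** (ibid., Lemma 26.9). For a bounded $A\subset\mathbb R^n$ and $K$-Lipschitz functions $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$,
$$
\mathbb E\sup_{\boldsymbol u\in A}\sum_i\sigma_i\phi_i(u_i)\le K\,\mathbb E\sup_{\boldsymbol u\in A}\sum_i\sigma_iu_i .
$$

In the last fact, it suffices that $\phi_i$ be $K$-Lipschitz on the set $S$ of values of $u_i$, because $t\mapsto\inf_{s\in S}(\phi_i(s)+K|t-s|)$ is a $K$-Lipschitz extension to $\mathbb R$.

Differentiating $(ct+d)\boldsymbol T(t)=t\boldsymbol a+\boldsymbol b$ gives

$$
(ct+d)\,\boldsymbol T'(t)=\boldsymbol a-c\,\boldsymbol T(t).
$$

On $[0,1]$ we have $ct+d\ge\min\{d,c+d\}=\alpha$ and $\|\boldsymbol T(t)\|_1=1$. Also $|c|\le\|\boldsymbol a\|_1\le1$. Hence $\|\boldsymbol T'\|_2\le\|\boldsymbol T'\|_1\le2/\alpha$. The scalar function $\phi_i(t)=\ell(\boldsymbol T(t),\bar y_i)$ is therefore $(2\mathcal L_\ell/\alpha)$-Lipschitz on the values taken by $\mathcal F$.

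Since $\widehat R_{\rm surr}(\hat f)\le\widehat R_{\rm surr}(f^\circ)$,

$$
R_{\rm surr}(\hat f)-R_{\rm surr}(f^\circ)\le\Phi:=\sup_{f\in\mathcal F}\big(R_{\rm surr}-\widehat R_{\rm surr}\big)(f)+\big(\widehat R_{\rm surr}-R_{\rm surr}\big)(f^\circ).
$$

The last term has mean zero. Symmetrization, followed by contraction conditionally on the sample, gives

$$
\mathbb E\Phi\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_i\phi_i(f(x_i))\le\frac{4\mathcal L_\ell}{\alpha}\,\mathfrak R_n(\mathcal F).
$$

Changing one example changes $\Phi$ by at most $2M_\ell/n$, so the bounded differences inequality yields the claim. ∎

### A.4 Proof of Proposition 4

Fix $x$, and put $s=\eta(x)$, $t=f(x)$, and $\kappa=L_s(\bar\pi)/L_t(\bar\pi)$. The line $H=L_s-\kappa L_t$ vanishes at $\bar\pi$, so $H(\theta)=\lambda(\theta-\bar\pi)$ for some $\lambda$. By (4),

$$
s-t=\pi H(1)-tH(\pi)=\lambda\big[(1-t)\pi(1-\bar\pi)+t\bar\pi(1-\pi)\big],
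$$

and hence $|s-t|\le|\lambda|$. By (5),

$$
\lambda v_j=\rho_jH(\pi_j)=L_s(\bar\pi)\big(T_j(s)-T_j(t)\big).
$$

The function $\bar p(x)=L_{\eta(x)}(\bar\pi)\,p(x)$ is the marginal density of $\bar{\mathcal D}$. Integrating against $p$ and applying Jensen's inequality gives, for any norm,

$$
\|\boldsymbol v\|\;\mathbb E_p|f-\eta|\le\mathbb E_{\bar p}\|\boldsymbol T(\eta)-\boldsymbol T(f)\|\le\Big(\mathbb E_{\bar p}\|\boldsymbol T(\eta)-\boldsymbol T(f)\|^2\Big)^{1/2}.
$$

For $\ell_{\rm sq}$ and the Euclidean norm, the last expectation equals $\mathcal E(f)$ by (6) and Section A.1. For $\ell_{\rm ce}$ and the $1$-norm, it is at most $2\mathcal E(f)$ by (6) and Pinsker's inequality, $\|\boldsymbol r-\boldsymbol q\|_1^2\le2\sum_jr_j\ln(r_j/q_j)$ for $\boldsymbol r,\boldsymbol q\in\Delta_m$ (Cover & Thomas, 2006, Lemma 11.6.1). ∎
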